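\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Convex Bilevel Optimization with Inexact Latent Feasibility: Sharp Uniform Primal Stability of ADMM for Polyhedral Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The latent feasibility method of Liu et al.\ solves a convex bilevel model by computing one lower-level solution, turning it into explicit constraints, and running proximal ADMM. In practice that solution is inexact, and the classical bound for the effect of an error $\delta$ after $k$ iterations is $O(k\delta)$. We prove that such errors, once small, do not accumulate in the primal iterates. We assume that the model is solvable, that the regularizers are polyhedral, and that the smooth upper-level loss is a strongly convex function, with Lipschitz gradient, of an arbitrary linear image. Uniqueness and strict complementarity are not required. First, if the lower-level errors tend to zero, however slowly, the whole primal sequence converges to a bilevel solution. Second, errors bounded by a small $\delta$, which may change at every step, move every primal iterate by $O(\sqrt\delta)$. Without errors, the primal iterates are within $O(1/k)$ of their limit. The constants depend on the model and the ADMM parameters, but are uniform over bounded data and initial points. Third, for such uniform constants both orders are optimal, for every choice of the ADMM parameters. Finally, two copies of any nonpolyhedral norm, placed in either level, can destroy stability. The upper bounds also hold for the primal-dual hybrid gradient method, including on linear and convex quadratic programs.
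\end{abstract}

\begin{IEEEkeywords}
Convex bilevel optimization, latent feasibility, ADMM, nonsummable errors, stability.
\end{IEEEkeywords}

\section{Introduction}
Convex models in imaging and learning often have many minimizers, and a second objective is then needed to choose among them. Liu, Ma, Yuan, Zeng and Zhang~\cite{tolf} proposed an economical way to do this, called Task-Oriented Latent Feasibility (TOLF). One minimizer of the lower-level energy is computed, and the entire lower-level solution set is written down from it. The upper-level objective is then minimized over this set by the proximal alternating direction method of multipliers (ADMM). Neither level has to be smooth or strongly convex, and a learned module can supply the data of the lower level.

The lower-level minimizer is only available up to an error $\delta$. For a polyhedral lower-level regularizer and under quadratic growth, \cite[Theorem 3]{tolf} shows that, locally, the exact solutions of the perturbed problem lie within $O(\sqrt\delta)$ of the bilevel solution set. This compares two optimization problems. It does not say that the algorithm returns nearly the same image, because the solution set can be large and the iterations could end in a distant part of it. Nor does it cover a lower-level solver that keeps running alongside ADMM.

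For the iterates themselves, the standard estimate is $O(k\delta)$ after $k$ steps, and the standard convergence theorem asks for summable errors~\cite{rock,eb}. For arbitrary errors neither can be improved, since nothing contracts along the solution set. Moreover, the constraints built by TOLF never have a Slater point, so sensitivity theory based on that condition does not apply.

In this work we determine how lower-level errors propagate through the iterations when the regularizers are polyhedral. The multipliers may drift without bound, but the primal iterates do not. The positive results below require a solvable model and Assumption~\ref{as}, which includes the imaging model of~\cite{tolf}. Our contributions are as follows.
\begin{itemize}
\item We remove summability. If the lower-level errors tend to zero, the whole primal sequence converges to a bilevel solution. Errors of order $k^{-a}$, with $0<a<1$, give convergence of the same order. Exact data give the order $1/k$, uniformly over bounded data and initial points.
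\item We prove stability at every depth. Errors bounded by a sufficiently small $\delta$ change all primal iterates by $O(\sqrt\delta)$, with the same uniformity.
\item We show that the uniform orders $1/k$ and $\sqrt\delta$ are exact for all ADMM parameters. The square root is attained by the limit itself, so it is not a transient effect.
\item We show that polyhedrality cannot be dropped. For every nonpolyhedral norm, there are unstable models regularized by the sum of two copies of that norm, in either level.
\end{itemize}

\section{Related Works}
We discuss the literature closest to our results and to our proofs.

\textbf{Convex Bilevel Optimization.}
Many methods mix the two objectives with a vanishing weight~\cite{solodov,sabach}. Without further structure, zero-respecting first-order methods cannot even guarantee an approximation of the optimal value in a prescribed number of steps~\cite{fcbio}. TOLF instead recovers the lower-level solution set from one of its points, an idea going back to Mangasarian~\cite{manga}. Polyhedral solution sets have Lipschitz properties under perturbation~\cite{hoffman,robinson,dr}, but these results do not concern the point that an algorithm selects.

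\textbf{Inexact Splitting Methods.}
Proximal point methods and ADMM converge under summable errors~\cite{rock,eb}. Under metric subregularity, bounded errors keep the iterates near the solution \emph{set}; see, for example, \cite{bast}. This allows them to wander along it. The dependence of iterates on parameters is well understood when the iteration is a contraction~\cite{bpv}, which forces a unique solution. We know of no earlier result that controls the motion of ADMM along a solution set under nonsummable errors in the constraints.

\textbf{Rates on Polyhedral Problems.}
In general the step length of ADMM is $o(k^{-1/2})$~\cite{dy}. On polyhedral and related problems the convergence is linear~\cite{yzz}, with constants that depend on the instance. Long slow phases of primal-dual methods are studied in~\cite{luyang,kang}, and such a phase drives our lower bound. For linear programs, a different first-order method depends only logarithmically on the size of the right-hand side~\cite{cole}. Our rate concerns the unmodified iteration.

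\textbf{Products of Nonexpansive Maps.}
Successive projections onto finitely many affine subspaces stay bounded~\cite{adw,mesh}, and the induction in Proposition~\ref{nodrift} is in that spirit. Orbits have finite length for finite families of paracontracting matrices~\cite{veb} and for relaxed projections onto finitely many subspaces of $\R^n$~\cite{gt}. Lemma~\ref{bv} is a version of this known fact, which we prove in the form we need. Related perturbation bounds exist for reflected paths in polyhedra~\cite{di}.

\section{Convex Bilevel Optimization with Inexact Feasibility}
We consider the model of~\cite{tolf}:
\begin{equation}\label{bp}
\begin{aligned}
&\min_x\ F(x):=f(x)+g(x)\\
&\ \text{s.t. } x\in\X:=\argmin_x\ h(\A x)+\varphi(x).
\end{aligned}
\end{equation}
Here $\A$ is linear. As in~\cite{tolf}, $h$ is closed, proper and convex, and it is continuously differentiable and locally strongly convex on its open domain. We always assume that Eq.~\eqref{bp} has a solution.

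\subsection{Latent Feasibility and Structural Assumptions}
By \cite[Theorem 1]{tolf}, the values $\bar y=\A\bar x$ and $\bar t=\varphi(\bar x)$ are the same for all $\bar x\in\X$, and
\begin{equation}\label{rechar}
\X=\{x\mid \A x=\bar y,\ \varphi(x)\le\bar t\,\}.
\end{equation}
Writing $\iota$ for an indicator function, TOLF therefore solves
\begin{equation}\label{split}
\begin{aligned}
&\min_{z,s,x}\ g(z)+\iota\{\varphi(s)\le\bar t\,\}+f(x)\\
&\ \text{s.t. } z-x=0,\quad s-x=0,\quad \A x=\bar y.
\end{aligned}
\end{equation}

\begin{assumption}\label{as}
We have $f(x)=f_0(x)+\ell(E_0x-c)$. The functions $f_0$, $g$ and $\varphi$ are proper, convex and polyhedral. The function $\ell$ is real-valued and $\mu$-strongly convex with $L$-Lipschitz gradient. The matrix $E_0$ is arbitrary and may be zero.
\end{assumption}

Under Assumption~\ref{as}, Eq.~\eqref{split} is an instance of
\begin{equation}\label{P}
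\begin{aligned}
&\min_u\ \Theta_p(u):=\theta(u)+\ell(Eu-c)+\iota\{Du\le d\}\\
&\ \text{s.t. } Bu=b,
\end{aligned}
\end{equation}
where $\theta(u)=\max_i\{\ip{a_i}{u}+\alpha_i\}$ is a finite maximum. We call $p=(b,c,d)$ the \emph{data}, and say that $p$ is \emph{admissible} if $Du\le d$ is consistent. For TOLF we have $u=(z,s,x)$ and $b=(0,0,\bar y)$, and $d$ is an affine function of $\bar t$. The lower-level loss $h$ thus enters only through the data.

Let $\mathcal S_p$ be the solution set of Eq.~\eqref{P}. Let $\mathcal W_p$ be its set of KKT points $w=(u,\lambda)$, that is, the zeros of the maximal monotone operator
\[
\mathcal M_p(u,\lambda)=\big(\partial\Theta_p(u)+B^\top\lambda\big)\times\{b-Bu\}.
\]
Since the constraints are polyhedral, every solution has a multiplier.

\subsection{Iteration Scheme}
Suppose that $u=(u_1,u_2)$ and $B=[B_1\ B_2]$, and that $\Theta_p(u)=\Theta^1_p(u_1)+\Theta^2_p(u_2)$ with both summands of the form in Eq.~\eqref{P}. For $\beta,\tau>0$, put
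\[
\mathcal L_p(u,\lambda)=\Theta_p(u)+\ip{\lambda}{Bu-b}+\tfrac\beta2\|Bu-b\|^2.
\]
Step $k$ uses its own admissible data $p_k=(b_k,c_k,d_k)$:
\begin{equation}\label{admm}
\left\{
\begin{aligned}
u_1^{k+1}&=\argmin_{u_1}\mathcal L_{p_k}(u_1,u_2^k,\lambda^k)+\tfrac\tau2\|u_1-u_1^k\|^2,\\
u_2^{k+1}&=\argmin_{u_2}\mathcal L_{p_k}(u_1^{k+1},u_2,\lambda^k)+\tfrac\tau2\|u_2-u_2^k\|^2,\\
\lambda^{k+1}&=\lambda^k+\beta(Bu^{k+1}-b_k).
\end{aligned}
\right.
\end{equation}
With $u_1=(z,s)$, $u_2=x$ and constant data, this is the proximal ADMM of~\cite{tolf}. An inexact lower-level point $\bar x^k\in\operatorname{dom}\varphi$ gives $p_k$ on replacing $(\bar y,\bar t)$ by $(\A\bar x^k,\varphi(\bar x^k))$. These data are admissible. Since $\varphi$ is Lipschitz on its domain,
\begin{equation}\label{perr}
\|p_k-p\|\le C\dist(\bar x^k,\X).
\end{equation}

Our upper bounds also cover the primal-dual hybrid gradient method (PDHG)~\cite{cp}. It needs no block structure, and for $\tau>\beta\|B\|^2$ it reads
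\begin{equation}\label{pdhg}
\left\{
\begin{aligned}
u^{k+1}&=\argmin_u\Theta_{p_k}(u)+\ip{\lambda^k}{Bu}+\tfrac\tau2\|u-u^k\|^2,\\
\lambda^{k+1}&=\lambda^k+\beta\big(B(2u^{k+1}-u^k)-b_k\big).
\end{aligned}
\right.
\end{equation}

\section{Theoretical Investigations}
Fix data $p$ with $\mathcal S_p\ne\varnothing$, and let $w^k=(u^k,\lambda^k)$ be generated by Eq.~\eqref{admm} or Eq.~\eqref{pdhg}. Suppose that
\[
\|p_k-p\|\le\delta_k,\qquad \delta_0\ge\delta_1\ge\cdots.
\]
The problems with data $p_k$ need not be feasible. Define
\[
R=\dist(w^0,\mathcal W_p),\qquad
\eta_k=\frac1k\Big(R+\sum_{i<k}\delta_i\Big)\quad(k\ge1).
\]
The sequence $\eta_k$ is nonincreasing, and $\eta_k\ge\delta_k$. The \emph{exact run} $w_\circ^k$ starts at $w^0$ and uses $p_k\equiv p$.

A constant is \emph{structural} if it depends only on $\theta,\ell,B,D,E,\beta,\tau$ and the block partition. It is thus independent of the data, the errors, the initial point and the number of steps. The letter $C$ denotes structural constants that may change from line to line. We establish three kinds of results.
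\begin{itemize}
\item Convergence (Theorem~\ref{conv}): once $\eta_k$ is small, it bounds both the error of $u^k$ and all later primal motion.
\item Stability (Theorem~\ref{stab}): for small errors, the perturbed and exact primal sequences stay close forever.
\item Sharpness (Theorems~\ref{sharp} and~\ref{nec}): the uniform orders are exact for ADMM, and polyhedrality is needed.
\end{itemize}

\subsection{Convergence Analysis}
The first ingredient is that errors do not accumulate in the step length.

\begin{prop}\label{steps}
For all $k\ge1$,
\[
\|w^{k+1}-w^k\|+\|Bu^{k+1}-b\|\le C\eta_k.
\]
\end{prop}

This bound is not summable, even for the exact run when $R>0$. The second ingredient says that small primal steps nevertheless cannot add up. Both schemes satisfy
\begin{equation}\label{primal}
Q(u^k-u^{k+1})\in\partial\Theta_{p_k}(u^{k+1})+\ran B^\top
\end{equation}
for a fixed matrix $Q\succ0$. For PDHG, take $Q=\tau I$. For ADMM, take $Q=\operatorname{diag}(\tau I,\tau I+\beta B_2^\top B_2)$ and write both optimality conditions with the multiplier $\lambda^k+\beta(B_1u_1^{k+1}+B_2u_2^k-b_k)$.

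\begin{prop}\label{nodrift}
There is a structural $\bar\eta>0$ with the following property. Let $\eta\le\bar\eta$, and let $(u^k)$ be any sequence that satisfies, for all $k\ge k_0$, Eq.~\eqref{primal} and
\[
\max\{\|u^{k+1}-u^k\|,\ \|Bu^{k+1}-b\|,\ \|p_k-p\|\}\le\eta.
\]
Then $\|u^k-u^{k_0}\|\le C\eta$ for all $k\ge k_0$.
\end{prop}

Nothing is assumed here about the multipliers. Together, the two propositions give our main estimate.

\begin{thm}\label{conv}
There is a structural $\eta_*>0$ such that, whenever $\eta_k\le\eta_*$,
\begin{equation}\label{master}
\dist(u^k,\mathcal S_p)+\sup_{j\ge k}\|u^j-u^k\|\le\frac Ck\Big(R+\sum_{i<k}\delta_i\Big).
\end{equation}
If $\delta_k\to0$, then the whole sequence $(u^k)$ converges to a point $u^\infty\in\mathcal S_p$. In particular, the exact run satisfies $\|u^k_\circ-u^\infty_\circ\|\le CR/k$ for $k\ge\max\{1,R/\eta_*\}$.
\end{thm}

\begin{remark}
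The theorem is specific to primal iterates and to errors in the data. Take $u\in\R$, $\Theta_p=0$, $B=0$ and $b=0$. The errors $b_k=\delta_k$ move the multiplier by $\beta\sum_k\delta_k$. Adding $\delta_ku$ to the objective, which is not an error in the data, moves the primal iterate by $\sum_k\delta_k/\tau$. The re-characterization in Eq.~\eqref{rechar} turns every lower-level error into an error in the data.
\end{remark}

\subsection{Stability Analysis}
The multiplier set may be unbounded, but its distance from the initial point is controlled.

\begin{lemma}\label{Rbound}
If $\mathcal S_p\ne\varnothing$, then $R\le\|w^0\|+C(1+\|p\|)$.
\end{lemma}

Hence the estimates in this section are uniform over bounded sets of initial points and of solvable data.

\begin{thm}\label{stab}
Suppose that $\|p_k-p\|\le\delta$ for all $k$, and that $\sqrt{R\delta}+\delta\le\eta_*$. Then
\[
\sup_{k\ge0}\|u^k-u_\circ^k\|\le C\big(\sqrt{R\delta}+\delta\big).
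\]
\end{thm}

\begin{remark}\label{log}
By Eq.~\eqref{master}, the long-run distance to $\mathcal S_p$ is only $O(\delta)$. In the long run, the square root therefore concerns \emph{which} solution is selected. On a fixed instance whose exact run converges linearly, the bound improves to $O(\delta\log(1/\delta))$ as $\delta\to0$, with a constant that depends on the instance. The next theorem shows that this constant cannot be uniform in the data.
\end{remark}

\subsection{Sharpness Analysis}
The following results concern Eq.~\eqref{admm} applied to Eq.~\eqref{split}.

\begin{thm}\label{sharp}
Fix any $\beta,\tau>0$. There are $f,g,\varphi,\A$ on $\R^4$ satisfying Assumption~\ref{as}, an initial point $w^0$, and $c_0>0$ such that the following hold for $h(y)=\frac12(y-1-\epsilon)^2$, where $\epsilon=1/(\beta N)$ and $N$ is any sufficiently large integer.
\begin{enumerate}
\item The exact run satisfies $\|x_\circ^N-x_\circ^\infty\|\ge c_0/N$.
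\item There is a point $\bar x$ at distance $\delta=1/(\beta N(2N+1))$ from $\X$ such that the run with $\bar x^k\equiv\bar x$ satisfies
\[
\|x^\infty-x_\circ^\infty\|\ge c_0\sqrt\delta.
\]
\end{enumerate}
Moreover, $\epsilon\mapsto x_\circ^\infty$ has unbounded variation on $(0,1]$.
\end{thm}

In this example a multiplier drains at a speed of order $\epsilon$ and is exhausted after $1/(\beta\epsilon)$ steps. The primal variables then overshoot by an amount of order $\epsilon$, which depends on the fractional part of $1/(\beta\epsilon)$. A free coordinate of the solution set records the overshoot. A change of order $\epsilon^2$ in the data is enough to alter that fractional part.

\begin{thm}\label{nec}
Let $\rho$ be any nonpolyhedral norm on $\R^m$, and put $\Phi(x)=\rho(x')+\rho(x'')$ for $x=(x',x'')\in\R^{2m}$. In each case below there are $\A$, a quadratic $h$, and points $\bar x_j$ with $\dist(\bar x_j,\X)\to0$ that have the stated property.
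\begin{enumerate}
\item Let $\varphi=\Phi$ and $F(x)=\|x'\|_1$. The sets obtained from $\bar x_j$ through Eq.~\eqref{rechar} are singletons that stay away from the bilevel solution set.
\item Let $\varphi=f=0$ and $g=\Phi$. For a suitable $w^0$, the limits of the runs with $\bar x^k\equiv\bar x_j$ stay away from the limit of the exact run.
\end{enumerate}
\end{thm}

The first part also shows that polyhedrality cannot be omitted from \cite[Theorem 2]{tolf}. With the Euclidean norm on $\R^2$, both parts apply to the group lasso.

\section{Applications}
\subsection{Running Both Levels Together}
The lower-level solver need not finish before ADMM starts, and it need not be fast.

\begin{cor}\label{single}
Let Assumption~\ref{as} hold, and run TOLF with any points $\bar x^k\in\operatorname{dom}\varphi$ such that $\dist(\bar x^k,\X)\to0$. Then $x^k$ converges to a solution $x^\infty$ of Eq.~\eqref{bp}. If $\dist(\bar x^k,\X)=O(k^{-a})$ with $0<a<1$, then $\|x^k-x^\infty\|=O(k^{-a})$.
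\end{cor}

The parameters $\beta$ and $\tau$ stay fixed. The statement holds path by path, so it applies to stochastic lower-level solvers without any independence or unbiasedness condition.

\subsection{Reconstruction at Arbitrary Depth}
The imaging model of~\cite{tolf} has $\ell_1$-regularized least squares in the upper level and anisotropic total variation in the lower level. It satisfies Assumption~\ref{as}, with $c$ the observation. Its lower-level loss is $h=\frac12\|\cdot-o\|^2$, where $o$ is the gradient of the image produced by a task-specific module.

\begin{cor}\label{net}
Let Assumption~\ref{as} hold with $h=\frac12\|\cdot-o\|^2$, and fix $w^0$. On any bounded set of pairs $(c,o)$ for which Eq.~\eqref{bp} is solvable, the maps $(c,o)\mapsto x^k_\circ$, $0\le k\le\infty$, are H\"older continuous of order $1/2$ with one common constant.
\end{cor}

\subsection{Linear and Quadratic Programs}
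Every linear or convex quadratic program has the form of Eq.~\eqref{P}. In Eq.~\eqref{pdhg}, an error in the constraint residual is the same as a change of $b_k$. For solvable programs, Theorems~\ref{conv} and~\ref{stab} therefore cover PDHG with noisy or quantized constraint residuals.

\section{Conclusion and Future Work}
For solvable models satisfying Assumption~\ref{as}, small lower-level errors do not accumulate in the primal iterates of TOLF. Vanishing errors give convergence, and the exact uniform modulus of stability is $\sqrt\delta$.

Our constants come from inductions over active sets and can be very large. We do not know whether they are polynomial in the image size for total variation models. We also leave open whether the logarithm in Remark~\ref{log} is needed.

\appendix

\subsection{Preliminaries}
The \emph{label} of a point $u$ with $Du\le d$ is the pair $(\mathcal I,\mathcal J)$, where $\mathcal I$ indexes the affine functions attaining $\theta(u)$ and $\mathcal J$ indexes the tight rows of $Du\le d$. There are finitely many labels. The subdifferential of $\theta+\iota\{D\,\cdot\le d\}$ at $u$ is the polyhedron
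\[
G=\conv\{a_i\mid i\in\mathcal I\}+\{D_{\mathcal J}^\top\nu\mid\nu\ge0\}.
\]
To the label we also attach the subspaces
\[
Y=\{\xi\mid D_{\mathcal J}\xi=0,\ \ip{a_i-a_{i'}}{\xi}=0\text{ for }i,i'\in\mathcal I\},
\]
$Z=Y\cap\ker B$ and $K=Z\cap\ker E$. None of $G,Y,Z,K$ depends on the data. Differences of elements of $G$ lie in $Y^\perp$. For any $i\in\mathcal I$,
\begin{equation}\label{pair}
\ip{\zeta}{\xi}=\ip{a_i}{\xi}\qquad(\zeta\in G+\ran B^\top,\ \xi\in Z).
\end{equation}
Since $E$ is injective on $Z\cap K^\perp$, we also have
\begin{equation}\label{inj}
\|\xi\|\le C\|E\xi\|\qquad(\xi\in Z\cap K^\perp).
\end{equation}

Given finitely many subspaces $V_i$ of a Euclidean space, write $V_\Lambda=\sum_{i\in\Lambda}V_i$, and let $P_V$ be the orthogonal projection onto $V$. By equivalence of norms on each $V_\Lambda$, there is $\kappa\ge1$ such that
\begin{equation}\label{angle}
\|P_{V_\Lambda}\xi\|\le\kappa\max_{i\in\Lambda}\|P_{V_i}\xi\|
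\end{equation}
for all $\xi$ and all nonempty $\Lambda$.

The next lemma uses the known proximal point forms of ADMM~\cite{cghy} and PDHG~\cite{hy}.

\begin{lemma}\label{ppa}
Put $v^k=(u_1^{k+1},u_2^k,\lambda^k)$ for ADMM and $v^k=w^k$ for PDHG. There is a structural matrix $H\succ0$ such that, with $T=(H+\mathcal M_p)^{-1}H$,
\[
v^{k+1}=Tv^k+e_k,\qquad\|e_k\|\le C\delta_k.
\]
Also $\|v^0-v^0_\circ\|\le C\delta_0$ and $\dist(v^0,\mathcal W_p)\le C(R+\delta_0)$.
\end{lemma}

\begin{proof}
First let the data be exact, and let $\Delta$ denote the increment from $v$ to its successor $v^+=(u^+,\lambda^+)$. For ADMM, $v^+$ is obtained by updating $u_2$, $\lambda$ and $u_1$ in this order. The three updates give
\begin{align*}
0&\in\partial\Theta^2_p(u_2^+)+B_2^\top\lambda^++\tau\Delta u_2,\\
0&=b-Bu^++B_1\Delta u_1+\Delta\lambda/\beta,\\
0&\in\partial\Theta^1_p(u_1^+)+B_1^\top(\lambda^++\beta B_1\Delta u_1+\Delta\lambda)+\tau\Delta u_1.
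\end{align*}
This says that $-H\Delta v\in\mathcal M_p(v^+)$, where
\[
\ip{v}{Hv}=\tau\|u\|^2+\beta\|B_1u_1+\lambda/\beta\|^2.
\]
For PDHG the same inclusion holds with $\ip{v}{Hv}=\tau\|u\|^2-2\ip{\lambda}{Bu}+\|\lambda\|^2/\beta$. Both forms are positive definite.

The estimates follow once each subproblem solution is globally Lipschitz in its inputs and in the admissible data, because exact updates fix every KKT point. For fixed $\gamma>0$, the proximal point of $\gamma\theta+\iota\{D\,\cdot\le d\}$ at $q$ is a single-valued function of $(q,d)$. Its domain is convex and its graph is a finite union of polyhedra. Every such function is Lipschitz \cite{robinson}, \cite[Sec.~3D]{dr}. The remaining part of each subproblem is strongly convex, with a gradient that is Lipschitz jointly in the variable, the inputs and the data. For small structural $\gamma$, the proximal gradient map is thus a uniform contraction that is Lipschitz in the inputs and the data. Its fixed point is then Lipschitz in them as well.
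\end{proof}

In the rest of this subsection and in the next one, the space of pairs $(u,\lambda)$ carries the inner product defined by $H$. The resolvent $T$ is then firmly nonexpansive, with fixed point set $\mathcal W_p$.

\begin{lemma}\label{secant}
There are a family $\mathcal F$ of linear maps, finitely many subspaces $V_i$, and $\sigma>0$, all independent of $p$, with the following properties.
\begin{enumerate}
\item Each $M\in\mathcal F$ is firmly nonexpansive and has an index $i$ such that $\ker(I-M)=V_i^\perp$ and $\|\xi-M\xi\|\ge\sigma\|P_{V_i}\xi\|$ for all $\xi$.
\item For all $v,v'$ there is $M\in\conv\mathcal F$ with $Tv-Tv'=M(v-v')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the subspace $Y$ of a label and a symmetric matrix $S$ with $\mu I\preceq S\preceq LI$. Define a maximal monotone linear relation on the pairs with $u\in Y$ by
\[
\mathcal N(u,\lambda)=(Y^\perp+E^\top SEu+B^\top\lambda)\times\{-Bu\}.
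\]
Let $M_{Y,S}=(H+\mathcal N)^{-1}H$, and let $\mathcal F$ consist of these maps. They are firmly nonexpansive. They depend continuously on $S$, since each is given by a linear system, on the pairs with $u\in Y$, whose symmetric part is positive definite.

The fixed vectors of $M_{Y,S}$ are the zeros of $\mathcal N$. At a zero, pairing the first component with $u$ gives $Eu=0$. The fixed space is therefore $K\times\{\lambda\mid B^\top\lambda\in Y^\perp\}$, which does not depend on $S$. Compactness of the set of matrices $S$ now gives $\sigma$, and proves the first claim.

For the second, let $u,u'$ be the primal parts of $Tv,Tv'$. There is an $S$ as above with
\[
\nabla\ell(Eu-c)-\nabla\ell(Eu'-c)=SE(u-u').
\]
Indeed, one can mollify $\ell$, average its Hessian along the segment, and pass to a limit. Replace $\ell$ by a quadratic with Hessian $S$ and the same gradients at these two points. The new resolvent $\hat T$ agrees with $T$ at $v$ and $v'$.

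Consider the inputs whose output under $\hat T$ has a given label. They form a convex set, because the points with this label form a convex set, $G$ is fixed and convex, and the rest of the inclusion defining $\hat T$ is affine. Subtracting the inclusions for two such inputs shows that the outputs differ by $M_{Y,S}$ applied to the difference of the inputs. The segment $[v,v']$ thus splits into finitely many intervals, on each of which $\hat T$ is affine with linear part in $\mathcal F$. Since $\hat T$ is continuous, summing over the intervals proves the claim.
\end{proof}

\begin{lemma}\label{bv}
There is a structural $\Gamma$ such that every sequence $\xi_{k+1}=M_k\xi_k$ with $M_k\in\conv\mathcal F$ satisfies $\sum_k\|\xi_{k+1}-\xi_k\|\le\Gamma\|\xi_0\|$. The same holds for the family of adjoints.
\end{lemma}

\begin{proof}
A nonexpansive linear map has the same fixed vectors as its adjoint. Hence $\ran(I-M)=V_i$ for $M\in\mathcal F$ of index $i$. Firm nonexpansiveness means $\|2M-I\|\le1$, and $I-M$ has the same singular values as its adjoint. So the adjoints also have property 1 of Lemma~\ref{secant}, which is all that we use.

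Consider a finite word in $\mathcal F$ whose set of indices is $\Lambda$. It fixes $V_\Lambda^\perp$ pointwise and preserves $V_\Lambda$. Suppose it sends $\xi$ to $\xi'$, and put $\Delta=(\|\xi\|^2-\|\xi'\|^2)^{1/2}$. By firm nonexpansiveness, each step has length at most $\Delta$. List the indices as $i_1,i_2,\dots$ in order of first appearance. Let $\pi_r$ be the norm of the projection of $\xi$ onto $V_{i_1}+\dots+V_{i_r}$, with $\pi_0=0$.

Just before $i_{r+1}$ first appears, the current vector is within $2\pi_r$ of $\xi$. Its projection onto $V_{i_{r+1}}$ has norm at most $\Delta/\sigma$. By Eq.~\eqref{angle},
\[
\pi_{r+1}\le\kappa(2\pi_r+\Delta/\sigma).
\]
Thus $\|P_{V_\Lambda}\xi\|\le C\Delta$. For $\xi\in V_\Lambda$ this gives $\|\xi'\|\le\varrho\|\xi\|$ with a structural $\varrho<1$.

We next show by induction that words with at most $r$ distinct indices give paths of length at most $\Gamma_r\|\xi_0\|$, where $\Gamma_0=0$. Let $|\Lambda|=r$. We may assume that $\xi_0\in V_\Lambda$. Cut the word into successive shortest blocks that contain every index of $\Lambda$, followed by a remainder. Without its last letter, each piece has fewer than $r$ indices. Its path therefore has length at most $\Gamma_{r-1}+1$ times the norm of its starting vector. Each full block contracts the norm by $\varrho$, so we can take $\Gamma_r=(\Gamma_{r-1}+1)/(1-\varrho)$.

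Finally, let $\mathsf N(\xi)$ be the supremum of the path lengths from $\xi$ over all finite words in $\mathcal F$. It is a seminorm, and $\mathsf N\le\Gamma\|\cdot\|$ for a structural $\Gamma$. By its definition,
\[
\mathsf N(M\xi)+\|\xi-M\xi\|\le\mathsf N(\xi)\qquad(M\in\mathcal F).
\]
The left side is convex in $M$, so the inequality holds on $\conv\mathcal F$. Summing it along the sequence finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{steps}}
\begin{proof}
We first show that if $\|e_k\|\le\varepsilon$ for all $k$ and $\|v^0-v^*\|\le R_0$ for some $v^*\in\mathcal W_p$, then
\begin{equation}\label{const}
\|v^{k+1}-v^k\|\le C\Big(\frac{R_0}{k+1}+\varepsilon\Big)\qquad(k\ge0).
\end{equation}
Let $r_k=Tv^k-v^k$, so that $v^{k+1}-v^k=r_k+e_k$. Lemma~\ref{secant} gives $M_k\in\conv\mathcal F$ with
\[
r_{k+1}=Tv^{k+1}-Tv^k-e_k=M_kr_k+(M_k-I)e_k.
\]
Put $\xi_0=r_0$ and $\xi_{k+1}=M_k\xi_k$. For a unit vector $\zeta$,
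\[
\ip{r_k-\xi_k}{\zeta}=\sum_{j<k}\ip{e_j}{(M_j^*-I)M_{j+1}^*\cdots M_{k-1}^*\zeta}.
\]
By Lemma~\ref{bv} for the adjoints, this is at most $\Gamma\varepsilon$. Hence
\begin{equation}\label{near}
\|v^{k+1}-v^k-\xi_k\|\le(\Gamma+1)\varepsilon.
\end{equation}

The norms $\|\xi_k\|$ are nonincreasing, the variation of $(\xi_k)_{k\ge s}$ is at most $\Gamma\|\xi_s\|$, and $\|v^k-v^*\|\le R_0+k\varepsilon$. For $s\ge1$, summation by parts therefore gives
\[
\sum_{k=s}^{2s-1}\ip{\xi_k}{v^{k+1}-v^k}\le(\Gamma+2)\|\xi_s\|(R_0+2s\varepsilon).
\]
By Eq.~\eqref{near}, the left side is at least $s\|\xi_{2s}\|^2-s(\Gamma+1)\varepsilon\|\xi_s\|$. With $\gamma_s=R_0/s+\varepsilon$, we obtain
\[
\|\xi_{2s}\|^2\le3(\Gamma+2)\|\xi_s\|\gamma_s.
\]
We have $\|\xi_1\|\le\|r_0\|\le R_0$ and $\gamma_s\le2\gamma_{2s}$. Induction over powers of two now gives $\|\xi_s\|\le12(\Gamma+2)\gamma_s$ for such $s$. Monotonicity of $\|\xi_k\|$ and Eq.~\eqref{near} yield Eq.~\eqref{const}.

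Now fix $k\ge1$, and apply Eq.~\eqref{const} starting from time $m=\lfloor k/2\rfloor$. By Lemma~\ref{ppa} we may take $R_0=Ck\eta_k$ and $\varepsilon=C\delta_m$. Since $(m+1)\delta_m\le k\eta_k$, we have $\delta_m\le2\eta_k$. It follows that $\|v^{j+1}-v^j\|\le C\eta_k$ for $j\in\{k-1,k\}$, and hence that $\|w^{k+1}-w^k\|\le C\eta_k$. The bound on $Bu^{k+1}-b$ follows from the multiplier update and $\delta_k\le\eta_k$.
\end{proof}

\subsection{Proof of Proposition~\ref{nodrift}}
\begin{proof}
Give step $k$ the label of $u^{k+1}$ for the data $p_k$. By Eqs.~\eqref{primal} and~\eqref{pair}, for $i\in\mathcal I$ and all $\xi\in Z$,
\begin{equation}\label{id}
\ip{Q(u^k-u^{k+1})}{\xi}=\ip{a_i}{\xi}+\ip{\nabla\ell(Eu^{k+1}-c_k)}{E\xi}.
\end{equation}
Taking $\xi\in K$ shows that $\|P_Ka_i\|\le\|Q\|\eta$. There are only finitely many vectors $P_Ka_i$, and they do not depend on the data. For a small structural $\bar\eta$, we therefore have $P_Ka_i=0$. Let $V$ be the $Q$-orthogonal complement of $K$. Then Eq.~\eqref{id} gives
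\begin{equation}\label{perp}
u^{k+1}-u^k\in V.
\end{equation}

Next, let steps $j$ and $l$ have the same label, and put $\Delta=u^{j+1}-u^{l+1}$. We have $\|B\Delta\|\le2\eta$, $\|D_{\mathcal J}\Delta\|\le2\eta$, and $\ip{a_i-a_{i'}}{\Delta}=0$ for $i,i'\in\mathcal I$. Thus $\dist(\Delta,Z)\le C\eta$. Let $\xi$ be the projection of $\Delta$ onto $Z\cap K^\perp$. The arguments of $\nabla\ell$ at the two steps differ by $E\xi$ plus a vector of norm at most $C\eta$. Subtract the two instances of Eq.~\eqref{id}, and use the strong convexity and smoothness of $\ell$. This gives
\[
\mu\|E\xi\|^2\le C\eta\|E\xi\|+C\eta\|\xi\|.
\]
By Eq.~\eqref{inj}, $\|\xi\|\le C\eta$. Hence
\begin{equation}\label{return}
\dist(u^{j+1}-u^{l+1},K)\le C\eta.
\end{equation}

From now on, use the inner product defined by $Q$. Choose a structural $C'$ such that every step has length at most $\eta'=C'\eta$, and such that Eq.~\eqref{return} gives $\|P_V(u^{j+1}-u^{l+1})\|\le\eta'$. We claim that if the steps $s,\dots,t-1$ carry at most $r$ distinct labels, then $\|u^t-u^s\|\le C_r\eta'$, where
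\[
C_0=0,\qquad C_r=\kappa(2C_{r-1}+2).
\]
Here $\kappa$ is the constant of Eq.~\eqref{angle} for the subspaces $V$.

The case $r=0$ is trivial. Otherwise, fix a label that occurs, with subspace $V$, and let $j$ and $l$ be its first and last steps in this range. The steps before $j$ carry at most $r-1$ labels, and so do those after $l$. Splitting $u^t-u^s$ at $u^j$, $u^{j+1}$ and $u^{l+1}$ gives
\[
\|P_V(u^t-u^s)\|\le(2C_{r-1}+2)\eta'.
\]
This holds for every label that occurs. By Eq.~\eqref{perp}, $u^t-u^s$ lies in the sum of their subspaces, so Eq.~\eqref{angle} proves the claim. As the number of labels is structural, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{conv}}
\begin{proof}
By Proposition~\ref{steps} and the monotonicity of $\eta_k$, the three quantities in Proposition~\ref{nodrift} are at most $C\eta_k$ from time $k$ on. If $\eta_*$ is small enough, that proposition gives $\sup_{j\ge k}\|u^j-u^k\|\le C\eta_k$.

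Suppose that $\delta_k\to0$. Then $\eta_k\to0$, so $(u^k)$ is a Cauchy sequence. Its limit satisfies $Bu^\infty=b$ and $Du^\infty\le d$. Choose a label that occurs infinitely often. Along its steps,
\[
Q(u^k-u^{k+1})-E^\top\nabla\ell(Eu^{k+1}-c_k)\in G+\ran B^\top.
\]
The right side is a polyhedron, hence closed, so it contains $-E^\top\nabla\ell(Eu^\infty-c)$. All indices of this label are active at $u^\infty$. Thus $0\in\partial\Theta_p(u^\infty)+\ran B^\top$, and $u^\infty\in\mathcal S_p$.

To bound $\dist(u^k,\mathcal S_p)$ for general errors, continue the run from $w^k$ with exact data. This changes neither $u^k$ nor $\eta_k$. By what we have proved, the modified run converges to a point of $\mathcal S_p$ within $C\eta_k$ of $u^k$.
\end{proof}

\subsection{Proof of Lemma~\ref{Rbound}}
\begin{proof}
By Hoffman's bound~\cite{hoffman}, a consistent system of linear equations and inequalities with a fixed matrix has a solution whose norm is at most a constant times that of the right-hand side.

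Take $u^*\in\mathcal S_p$ with label $(\mathcal I,\mathcal J)$. Let $\Pi$ be the polyhedron of feasible points at which all these indices are active. It contains a point $u'$ of norm at most $C(1+\|p\|)$, and $u^*-u'\in Z$. Let $\xi$ be the component of $u^*-u'$ orthogonal to $K$. Optimality and Eq.~\eqref{pair} give $\ip{a_i}{\xi}+\ip{\nabla\ell(Eu^*-c)}{E\xi}=0$. Therefore
\[
\mu\|E\xi\|^2\le\|a_i\|\,\|\xi\|+\|\nabla\ell(Eu'-c)\|\,\|E\xi\|.
\]
By Eq.~\eqref{inj}, $\|Eu^*\|\le C(1+\|p\|)$.

Hoffman's bound now gives $u''\in\Pi$ with $Eu''=Eu^*$. It also gives $\lambda$ with $-E^\top\nabla\ell(Eu^*-c)-B^\top\lambda\in G$. Both can be chosen of norm at most $C(1+\|p\|)$, and $(u'',\lambda)\in\mathcal W_p$.
\end{proof}

\subsection{Proof of Theorem~\ref{stab} and Remark~\ref{log}}
\begin{proof}
We may assume that $\delta>0$. Lemma~\ref{ppa} and the nonexpansiveness of $T$ give
\begin{equation}\label{linear}
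\|w^j-w^j_\circ\|\le C(j+1)\delta\qquad(j\ge0).
\end{equation}
Let $k=\max\{1,\lceil\sqrt{R/\delta}\,\rceil\}$. For $j\le k$, Eq.~\eqref{linear} is the required estimate. With $\delta_i\equiv\delta$, both runs have $\eta_k=R/k+\delta\le\sqrt{R\delta}+\delta\le\eta_*$. By Theorem~\ref{conv}, each primal sequence stays within $C(\sqrt{R\delta}+\delta)$ of its value at time $k$. This proves the theorem.

For the remark, choose $k=O(\log(1/\delta))$ with $\dist(w_\circ^k,\mathcal W_p)\le\delta$. By Eq.~\eqref{linear}, both runs are within $C(k+1)\delta$ of $\mathcal W_p$ at time $k$. Restart them there, apply Theorem~\ref{conv} with index one, and use Eq.~\eqref{linear} up to time $k+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}
\begin{proof}
\emph{Two sequences.} Put $\omega=\sqrt{\beta/\tau}$, $\psi=\arctan\omega$, and $j_*=\lfloor\pi/\psi\rfloor\ge2$. For $j\ge-1$, let
\[
q_j=\operatorname{Re}(1+\mathrm i\omega)^{-j}=\cos^j\!\psi\,\cos(j\psi).
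\]
Then $q_{-1}=q_0=1$, $q_j\le1$, and
\[
q_j-q_{j-1}=-\omega\cos^j\!\psi\,\sin(j\psi).
\]
Since $\pi-\psi<j_*\psi\le\pi$, we have $q_{j_*}<-\cos^{j_*+1}\!\psi\le q_j$ for $j>j_*$. If $\pi/\psi$ is not an integer, $j_*$ is thus the only minimizer of $q_j$, and we set $\gamma=0$. Otherwise the minimizers are $j_*-1$ and $j_*$, and we set $\gamma=1$.

In both cases, the sequence $r_j=q_j+\gamma q_{j-1}$, $j\ge0$, tends to zero and has a negative minimum attained only at $j_*$. We can therefore fix $\vartheta>0$ such that
\begin{equation}\label{thr}
r_{j_*}<-\vartheta<\min\Big\{\inf_{j\ne j_*}r_j,\ \inf_{j\ge1}\frac{r_j+r_{j-1}}2\Big\}.
\end{equation}

\emph{The model.} Let $f=\iota\{x_1=x_2=0\}$, $g=0$, $\A x=x_4$, and
\[
\varphi(x)=\max\{x_1,\ x_2,\ -(x_1+\gamma x_2+x_3)/\vartheta,\ x_4\}.
\]
For any $\epsilon>0$, the lower-level energy is at least $\frac12(x_4-1-\epsilon)^2+x_4$. This lower bound is minimized at $x_4=\epsilon$, and it is attained at $(0,0,0,\epsilon)$. Hence $\bar y=\bar t=\epsilon$, and this point solves Eq.~\eqref{bp}.

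Let $\lambda_z$ and $\lambda_s$ be the multipliers of $z-x=0$ and $s-x=0$. The update $s^{k+1}$ is the projection of
\[
\hat s^k=(\beta x^k-\lambda_s^k+\tau s^k)/(\beta+\tau)
\]
onto the set defined by $s_1,s_2,s_4\le\epsilon$ and
\begin{equation}\label{facet}
s_1+\gamma s_2+s_3\ge-\vartheta\epsilon.
\end{equation}
Start from $\lambda_s^0=(-1,-1,0,0)$ and $s^0=(0,-1/\tau,0,0)$, with all other variables zero. Write $1/(\beta\epsilon)=N+\phi$, where $\phi\in\{0,\frac12\}$ and $N$ is so large that $\epsilon\le1/(\beta+\tau)$.

\emph{The reduced run.} First omit Eq.~\eqref{facet}. The coordinates then decouple, and all third coordinates stay zero. With $m_k=-(\lambda_s^k)_1$, the first coordinates obey
\[
s_1^{k+1}=\min\Big\{\epsilon,\frac{m_k+\tau s_1^k}{\beta+\tau}\Big\},\qquad m_{k+1}=m_k-\beta s_1^{k+1}.
\]
Thus $s_1^k=\epsilon$ for $1\le k\le N$, and $m_N=\phi\beta\epsilon$. Without the cap $\epsilon$, this recursion divides $s_1^k+\mathrm i\,m_k/\sqrt{\beta\tau}$ by $1+\mathrm i\omega$. At time $N$ that number equals $\epsilon[(1-\phi)+\phi(1+\mathrm i\omega)]$. So the uncapped recursion gives
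\[
s_1^{N+j}=\epsilon[(1-\phi)q_j+\phi q_{j-1}]\qquad(j\ge0).
\]
These values never exceed $\epsilon$, so they are also the capped values.

The second coordinates obey the same recursion, and after one step they reach the initial state of the first coordinates. Hence $s_2^k=s_1^{k-1}$ for $k\ge1$. The left side of Eq.~\eqref{facet} is therefore nonnegative at times $1,\dots,N$. At time $N+j$, with $j\ge1$, it equals
\begin{equation}\label{pulse}
\epsilon[(1-\phi)r_j+\phi r_{j-1}].
\end{equation}

\emph{The true run.} The true run agrees with the reduced run until an update of the latter violates Eq.~\eqref{facet}. For $\phi=\frac12$ this never happens, by Eqs.~\eqref{thr} and~\eqref{pulse}. In that case $x_3^\infty=0$.

Now let $\phi=0$, and put $\nu_k=(\beta+\tau)(s_3^{k+1}-\hat s_3^k)$. This is $\beta+\tau$ times the multiplier of Eq.~\eqref{facet} in the projection, so $\nu_k\ge0$. In the third coordinate, the optimality conditions for $z$, $s$ and $x$ read
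\begin{align*}
\lambda_z+\beta(z^+-x)+\tau(z^+-z)&=0,\\
\lambda_s+\beta(s^+-x)+\tau(s^+-s)&=\nu_k,\\
-\lambda_z-\lambda_s+\beta(2x^+-z^+-s^+)+\tau(x^+-x)&=0.
\end{align*}
Add them and sum over $k$. By Theorem~\ref{conv}, the sequences $z^k,s^k,x^k$ have a common limit, so
\[
(2\beta+3\tau)\,x_3^\infty=\sum_k\nu_k.
\]

The first violation occurs at time $k+1=N+j_*$. There the first three coordinates of $\hat s^k$ are $\epsilon(q_{j_*},q_{j_*-1},0)$. This point satisfies the caps and violates Eq.~\eqref{facet}, so $\nu_k>0$. The point and the constraint set both scale with $\epsilon$, so $\nu_k/\epsilon$ does not depend on $N$. Hence $x_3^\infty\ge c_1\epsilon$ with $c_1>0$ independent of $N$. Since $x_3^N=0$, the first claim follows.

For the second, let $\epsilon=1/(\beta N)$, $\epsilon'=1/(\beta(N+\frac12))$, and $\bar x=(0,0,0,\epsilon')$. Then $\dist(\bar x,\X)=\epsilon-\epsilon'=\delta$ and $\A\bar x=\varphi(\bar x)=\epsilon'$. The inexact run for $\epsilon$ is thus the exact run for $\epsilon'$, whose third coordinate has limit zero. The two limits differ by at least $c_1\epsilon$, and $\delta\le\beta\epsilon^2/2$. This proves the second claim. The intervals $[\epsilon',\epsilon]$ are disjoint for different $N$, and $\sum_N1/N=\infty$, which gives the unbounded variation.
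\end{proof}

\subsection{Proof of Theorem~\ref{nec}}
\begin{proof}
The unit ball of $\rho$ has infinitely many extreme points. Choose extreme points $e_j\to e$ with $e_j\ne\pm e$, and choose $\chi\in\partial\rho(e)$. Then $\rho(e)=\ip{\chi}{e}=1$ and $|\ip{\chi}{\cdot}|\le\rho$. Define
\[
\A x=x'+\ip{\chi}{x''}e,\qquad\bar x_j=(e_j,0).
\]
Note that $\rho(\A x)\le\Phi(x)$ for all $x$.

We claim that $\bar x_j$ is the only point with $\A x=e_j$ and $\Phi(x)\le1$. Let $x$ be such a point, and suppose that $t=\rho(x'')>0$. Then $e_j$ is a convex combination of a point of the unit ball and of $\ip{\chi}{x''/t}e\in[-e,e]$, with weight $t$ on the latter. Extremality forces $e_j\in[-e,e]$, so $e_j=\pm e$, a contradiction. Thus $x''=0$ and $x'=e_j$.

For the first case, let $h(y)=\frac12\|y-e-\chi\|^2$. The function $h+\rho$ is minimized at $e$, so $(e,0)$ and $(0,e)$ both lie in $\X$. Hence $\dist(\bar x_j,\X)\to0$, and every bilevel solution has $x'=0$. By the claim, the set built from $\bar x_j$ is $\{(e_j,0)\}$.

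For the second case, let $h(y)=\frac12\|y-e\|^2$. Then $\X=\{\A x=e\}$ contains $(e,0)$, and $(0,e)$ is a bilevel solution. KKT points exist for the exact and the perturbed problems, since $\Phi$ is finite and coercive and the constraints are affine. Start at a KKT point with $x=(0,e)$, so that the exact run is constant. The run built from $\bar x_j$ converges to a solution of its own problem \cite[Corollary 1]{tolf}. By the claim, that solution is $(e_j,0)$.
\end{proof}

\subsection{Proof of Corollaries~\ref{single} and~\ref{net}}
\begin{proof}
For Corollary~\ref{single}, use Eq.~\eqref{perr} and apply Theorem~\ref{conv} with $\delta_k=C\sup_{j\ge k}\dist(\bar x^j,\X)$. If $\delta_k=O(k^{-a})$ with $0<a<1$, then $\eta_k=O(k^{-a})$.

For Corollary~\ref{net}, let $\tilde\varphi(y)=\inf\{\varphi(x)\mid\A x=y\}$. This function is polyhedral, and it is proper by solvability. It is therefore Lipschitz on its domain. We have $\bar y=\operatorname{prox}_{\tilde\varphi}(o)$ and $\bar t=\tilde\varphi(\bar y)$, so $p$ is a Lipschitz function of $(c,o)$. Lemma~\ref{Rbound} bounds $R$ on the given set, and Theorem~\ref{stab} gives the estimate for pairs that are close. The exact runs are uniformly bounded, because $T$ is nonexpansive and fixes $\mathcal W_p$. This covers the remaining pairs, and $k=\infty$ follows by taking limits.
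\end{proof}

\begin{thebibliography}{99}
\bibitem{tolf} R. Liu, L. Ma, X. Yuan, S. Zeng, and J. Zhang, ``Task-oriented convex bilevel optimization with latent feasibility,'' \emph{IEEE Trans. Image Process.}, 2022; arXiv:1907.03083.
\bibitem{rock} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol. 14, 1976.
\bibitem{eb} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol. 55, 1992.
\bibitem{solodov} M. Solodov, ``An explicit descent method for bilevel convex optimization,'' \emph{J. Convex Anal.}, vol. 14, 2007.
\bibitem{sabach} S. Sabach and S. Shtern, ``A first order method for solving convex bilevel optimization problems,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{fcbio} H. Zhang, L. Chen, J. Xu, and J. Zhang, ``Functionally constrained algorithm solves convex simple bilevel problems,'' arXiv:2409.06530, 2024.
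\bibitem{manga} O. L. Mangasarian, ``A simple characterization of solution sets of convex programs,'' \emph{Oper. Res. Lett.}, vol. 7, 1988.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
\bibitem{robinson} S. M. Robinson, ``Some continuity properties of polyhedral multifunctions,'' \emph{Math. Program. Stud.}, vol. 14, 1981.
\bibitem{dr} A. L. Dontchev and R. T. Rockafellar, \emph{Implicit Functions and Solution Mappings}. Springer, 2009.
\bibitem{bast} N. Bastianello, D. Deplano, M. Franceschelli, and K. H. Johansson, ``Robust online learning over networks,'' \emph{IEEE Trans. Autom. Control}, 2025.
\bibitem{bpv} J. Bolte, E. Pauwels, and S. Vaiter, ``Automatic differentiation of nonsmooth iterative algorithms,'' arXiv:2206.00457, 2022.
\bibitem{dy} D. Davis and W. Yin, ``Convergence rate analysis of several splitting schemes,'' in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
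\bibitem{yzz} X. Yuan, S. Zeng, and J. Zhang, ``Discerning the linear convergence of ADMM for structured convex optimization through the lens of variational analysis,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{luyang} H. Lu and J. Yang, ``On the geometry and refined rate of primal-dual hybrid gradient for linear programming,'' \emph{Math. Program.}, 2024.
\bibitem{kang} S. Kang and H. Yang, ``Afterimage slow regions in first-order methods for linear conic programming,'' arXiv:2609.09449, 2026.
\bibitem{cole} R. Cole, C. Hertrich, Y. Tao, and L. A. V\'egh, ``A first order method for linear programming parameterized by circuit imbalance,'' in \emph{Proc. IPCO}, 2024.
\bibitem{adw} R. Aharoni, P. Duchet, and B. Wajnryb, ``Successive projections on hyperplanes,'' \emph{J. Math. Anal. Appl.}, vol. 103, 1984.
\bibitem{mesh} R. Meshulam, ``On products of contractions,'' \emph{Discrete Math.}, vol. 154, 1996.
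\bibitem{veb} A. Vladimirov, L. Elsner, and W.-J. Beyn, ``Stability and paracontractivity of discrete linear inclusions,'' \emph{Linear Algebra Appl.}, vol. 312, 2000.
\bibitem{gt} C. S. G\"unt\"urk and N. T. Thao, ``Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements,'' preprint, 2019.
\bibitem{di} P. Dupuis and H. Ishii, ``On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications,'' \emph{Stochastics Stochastics Rep.}, vol. 35, 1991.
\bibitem{cp} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol. 40, 2011.
\bibitem{cghy} X. Cai, G. Gu, B. He, and X. Yuan, ``A proximal point algorithm revisit on the alternating direction method of multipliers,'' \emph{Sci. China Math.}, vol. 56, 2013.
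\bibitem{hy} B. He and X. Yuan, ``Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective,'' \emph{SIAM J. Imaging Sci.}, vol. 5, 2012.
\end{thebibliography}

\end{document}
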